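\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}

\title{Identifying Causal Mechanisms via Likelihood Ratios:\\
A Short Proof of a Corrected ICM-VAE Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identifiability theorem for ICM-VAE asserts that labeled observations determine the sufficient statistic and natural parameter of each latent causal mechanism up to permutation and scaling. As printed, it is false: a Gaussian model with one known edge is a counterexample. We show that the asserted equivalence does hold once the hypotheses are made precise and each mechanism is written in a normal form, which changes neither the decoder nor any density. The proof has three short steps. It uses likelihood ratios as local coordinates, needs no Jacobian determinants, and does not require the learned graph to match the true one. The accompanying claim that the causal factors are recovered elementwise remains false, and we prove it under an additional condition.
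\end{abstract}

\section{Introduction}

Causal representation learning looks for latent factors that explain observed data and that may cause one another. Observations alone do not determine such factors, so some supervision is needed. In the ICM-VAE model of Komanduri et al.~\cite{icm}, each factor follows an exponential family whose natural parameter depends on the factor's parents and on its own observed label. Their Theorem~1 states that two such models with the same observed distributions have equivalent mechanisms.

Their argument first seeks one linear relation between the statistics of all the factors, and then reduces it to a permutation. Neither stage is valid in general. Their Step~2 varies the parent values while holding fixed the observation that determines them. Their Step~5 infers the permutation structure from knowledge of the graph, although a child can be mixed with its parent without changing the graph.

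We work with one mechanism from the start. When a single label changes, all other mechanisms cancel from the likelihood ratio, so there is no mixing matrix to reduce. It then suffices to move one factor while its parents stay fixed in \emph{both} models, and the ratios themselves provide such a motion.

\paragraph{Related Work.}
We know of no proof of the theorem other than that of \cite{icm}; the survey \cite{survey} repeats the claim. Our deconvolution comes from iVAE \cite{ivae}, and our last step is the finite-difference calculation of \cite{ivae,lachapelle}, applied to one node. Contrasting label values is a standard device \cite{gcl}, as is comparing models at the level of measures \cite{xi}. Such contrasts appear as score differences in Var{\i}c{\i} et al.~\cite{varici}, as attribute potentials in Yi et al.~\cite{yi}, and as environment ratios in Cao et al.~\cite{cao}. The closest valid result we know is by Liang et al.~\cite[Thm.~4.2]{cauca}. For a known graph, they identify the factors up to mixing with ancestors, and elementwise under perfect interventions. Our Corollary~\ref{cor} is a version of that result. Parent--child mixing is a known obstruction \cite{liu,jin}, and our counterexample adapts it to ICM-VAE. The ingredient we have not seen elsewhere is Step~2 of our proof, which compares models with unrelated graphs. Table~\ref{tab} sets our argument beside that of \cite{icm}.

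\paragraph{Contributions.}
(1) We show that the printed theorem is false, so no proof of it exists. (2) We give a short, self-contained proof of its conclusion for mechanisms in normal form, for every statistic dimension and every pair of graphs. (3) We show that the two conditions on labels that we make explicit cannot be omitted. (4) We state what remains true of the causal factors.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Argument & Steps & Jacobian determinants & Matrix size & Graphs must match\\
\midrule
Komanduri et al.~\cite{icm} & 5 & yes & $nk\times nk$ & yes\\
This paper & 3 & no & $k\times k$ & no\\
\bottomrule
\end{tabular}
\caption{The two arguments, for $n$ factors with $k$-dimensional statistics.}
\label{tab}
\end{table}

\section{Preliminaries}

An observation is $g(z)+\xi$. Here $z\in\R^n$ is the vector of factors, $g:\R^n\to\R^d$ is the decoder, and the noise $\xi$ has a fixed law and is independent of the factors and labels. The label vector $u$ ranges over a product $\U=\U_1\times\dots\times\U_n\subseteq\R^n$.

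\subsection{Structural Causal Model}

Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$, with nodes numbered so that node $i$ carries label $u_i$. Write $y_i=z_{\mathrm{pa}_i}$ for the values of its parents. The prior of \cite[Eqs.~(11)--(12)]{icm} is
\begin{equation}\label{prior}
p(z\mid u)=\prod_{i=1}^n p_i(z_i\mid y_i,u_i),\qquad
p_i(t\mid y,a)=h_i(t)\exp\bigl(T_i(t\mid y)^\top\lambda_i(y,a)-\psi_i(y,a)\bigr).
\end{equation}
The statistic $T_i$ and the natural parameter $\lambda_i$ take values in $\R^k$. The choice made in \cite{icm} is $T_i(t\mid y)=(t,t^2)$. Throughout, $h_i>0$, and all functions in \eqref{prior} are continuous in $(t,y)$. A model is denoted by $\theta=(g,T,\lambda,G)$.

\subsection{Identifiability}

Two models $\theta,\hat\theta$ with the same $n$, $k$ and noise law are \emph{observationally equivalent} if they give the same law to the observation for every $u\in\U$. We compare them at the same noiseless point
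\[
x\in\X:=g(\R^n)\cap\hat g(\R^n),\qquad z=g^{-1}(x),\qquad \hat z=\hat g^{-1}(x).
\]
Hats always refer to the second model. In particular, $\hat y_i$ lists the coordinates of $\hat z$ at the parents of $i$ in $\hat G$.

\section{Causal Mechanism Equivalence}

The conclusion sought in \cite{icm} is the following.

\begin{definition}[{\cite[Defs.~5--6]{icm}}]\label{equiv}
The models are \textbf{causal mechanism permutation-equivalent}, and $\hat\theta$ is \textbf{causally disentangled}, if there are a permutation $\pi$ and scaling coefficients $D_i$ such that, with $j=\pi(i)$,
\[
T_i(z_i\mid y_i)=D_i\,\hat T_j(\hat z_j\mid\hat y_j),\qquad
\lambda_i(y_i,u_i)=D_i\,\hat\lambda_j(\hat y_j,u_j)
\]
for all $i$, all $x\in\X$ and all $u\in\U$.
\end{definition}

This definition depends on how a density is written. Replacing $(T_i,\lambda_i)$ by $(2T_i,\lambda_i/2)$ changes no density, yet it breaks the equivalence. Fixing $T_i=(t,t^2)$ in both models does not help (Appendix~\ref{counter}). We remove this dependence by the classical device of taking likelihood ratios as the sufficient statistic \cite{ls}.

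\begin{definition}[Normal Form]\label{normal}
Fix a node $i$, a parent value $y$ and labels $a_0,\dots,a_k\in\U_i$. Put $\Delta\lambda(a)=\lambda_i(y,a)-\lambda_i(y,a_0)$, define $\Delta\psi(a)$ likewise, and set
\[
B=\bigl(\Delta\lambda(a_1),\dots,\Delta\lambda(a_k)\bigr)\in\R^{k\times k},\qquad
b=\bigl(\Delta\psi(a_1),\dots,\Delta\psi(a_k)\bigr)^\top .
\]
The labels form a \textbf{frame} at $y$ if $B$ is invertible. The \textbf{normal form} in that frame is
\[
T_i^*(t\mid y)=B^\top T_i(t\mid y)-b,\qquad \lambda_i^*(y,a)=B^{-1}\Delta\lambda(a).
\]
\end{definition}

The normal form is computed from one model alone. It describes the same mechanism, now with the base density $p_i(t\mid y,a_0)$, which may depend on $y$. Indeed, as a function of $t$,
\[
p_i(t\mid y,a)\ \propto\ p_i(t\mid y,a_0)\exp\bigl(T_i^*(t\mid y)^\top\lambda_i^*(y,a)\bigr).
\]

\section{Identifiability Analysis}

Let $\lambda(z,u)\in\R^{nk}$ be the concatenation of the vectors $\lambda_i(y_i,u_i)$. The assumptions below are numbered as in \cite{icm}. The last two are imposed on $\theta$ only.

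\begin{theorem}[Identifiability of ICM-VAE, corrected]\label{main}
Let $\theta$ and $\hat\theta$ be observationally equivalent, and assume:
\begin{enumerate}
\item The characteristic function of $\xi$ is nonzero almost everywhere on $\R^d$.
\item Each decoder is a diffeomorphism onto its image.
\item Each $T_i(\cdot\mid y)$ is a diffeomorphism onto its image, with $\partial_tT_i$ continuous in $(t,y)$. It is also minimal on every interval: for $v\ne0$, the function $v^\top T_i(\cdot\mid y)$ is not constant on any nonempty open interval.
\item \textbf{[Sufficient Variability]} For each $z$, some $u_{(0)},\dots,u_{(nk)}\in\U$ give an invertible matrix
\[
L(z)=\bigl(\lambda(z,u_{(1)})-\lambda(z,u_{(0)}),\ \dots,\ \lambda(z,u_{(nk)})-\lambda(z,u_{(0)})\bigr).
\]
\end{enumerate}
Then $g(z)\in\X$ almost surely, and the following hold for every node $i$, every $x\in\X$ and every $a\in\U_i$.
\begin{enumerate}
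\item[(a)] Frames of $\theta$ at $y_i$ exist. Each is also a frame of $\hat\theta$ at $\hat y_i$, and in it
\[
T_i^*(z_i\mid y_i)=\hat T_i^*(\hat z_i\mid\hat y_i),\qquad
\lambda_i^*(y_i,a)=\hat\lambda_i^*(\hat y_i,a).
\]
Thus, in normal form, Definition~\ref{equiv} holds with $D_i=1$ and with nodes matched by their labels.
\item[(b)] In the original parameters,
\[
T_i(z_i\mid y_i)=A_i\hat T_i(\hat z_i\mid\hat y_i)+c_i,\qquad
\hat\lambda_i(\hat y_i,a)=A_i^\top\lambda_i(y_i,a)+\gamma_i,
\]
where $A_i$ is invertible and $A_i,c_i,\gamma_i$ depend only on the parent values $(y_i,\hat y_i)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{proof} contains the proof. The examples of Appendix~\ref{counter} show that each of $A_i$, $c_i$ and $\gamma_i$ can vary with the parents.

\paragraph{Relation to the printed hypotheses.}
Besides positivity and continuity, we have made three conditions explicit.
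\begin{itemize}
\item \emph{Labels can vary separately.} We take $\U$ to be a product, in line with the product of label densities in \cite[Eq.~(11)]{icm}. This excludes labels that are functions of one another, such as those of the Pendulum data.
\item \emph{Variability holds at each $z$.} The printed Assumption~4 lets parent values differ between the columns of $L$, and adds an informal requirement that each label have a strong enough effect. Our version is what the substitution at a fixed observation in Step~2 of \cite{icm} requires. It holds when $k=1$, $\lambda_i$ is the affine flow of \cite[Eq.~(13)]{icm}, and each label takes at least two values.
\item \emph{Statistics are minimal.} Step~3 of \cite{icm} uses minimality without listing it. Our interval form, akin to \cite[Thm.~1(iii)]{ivae}, holds for $(t,t^2)$ and for every diffeomorphic statistic with $k=1$. In the setting of the proof in \cite{icm}, with a shared graph and a shared decoder image, minimality on all of $\R$ is enough (Appendix~\ref{corproof}).
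\end{itemize}
Part (b) fails if either of the first two conditions is dropped (Appendix~\ref{needed}). We use neither faithfulness nor the printed condition $\lambda_i\neq0$.

When the graph is known, the conditional densities also correspond one by one.

\begin{corollary}\label{cor}
Suppose also that the decoders have the same image and that $1,\dots,n$ is a topological order of both graphs. Then $z_i=w_i(\hat z_1,\dots,\hat z_i)$ for some function $w_i$, and
\begin{equation}\label{cond}
\hat p_i(\hat z_i\mid\hat y_i,a)=p_i(z_i\mid y_i,a)\,\bigl|\partial w_i/\partial\hat z_i\bigr|\qquad(a\in\U_i).
\end{equation}
If there is a label value $a$ at which neither $p_i$ nor $\hat p_i$ depends on the parents, then $z_i$ is a function of $\hat z_i$ alone.
\end{corollary}

\section{Conclusion}

Changing one label exposes the likelihood ratio of one mechanism. These ratios give local coordinates common to all models that fit the data, and in those coordinates mechanism identifiability is a $k\times k$ linear calculation. The equivalence claimed for ICM-VAE therefore holds in normal form, whatever the learned graph. It does not imply elementwise recovery of the factors, which needs a further condition such as that of Corollary~\ref{cor}.

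\appendix
\section*{Appendices}
\section{Theory}

\subsection{Proof of Theorem 1}\label{proof}

We use invariance of domain \cite[Thm.~2B.3]{hatcher}: a continuous injection from an open subset of $\R^m$ into $\R^m$ is a homeomorphism onto an open set. If $T_i,\lambda_i,\psi_i$ are $C^1$ in $(t,y)$, the inverse function theorem can be used in its place.

\medskip\noindent\emph{Proof Intuition.}
The two models have the same likelihood ratios. One ratio per node gives local coordinates that are triangular for both graphs. Moving only the $i$th coordinate therefore fixes the parents of $i$ in both models, and leaves two ordinary exponential families to compare.

\begin{proof}
\textbf{Step 1 (Equality of Likelihood Ratios).}
Cancel the characteristic function of $\xi$ from that of the observation. Given $u$, the characteristic functions of $g(z)$ and $\hat g(\hat z)$ then agree almost everywhere, hence everywhere by continuity. So these vectors have the same law $\mu_u$. Since the priors are positive, the support $C$ of $\mu_u$ is the closure of either decoder's image. Each image is locally compact, and thus open in its closure $C$. Hence $\X$ is open in $C$, and $\mu_u(\X)=1$.

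Let $u,u'$ differ only in entry $j$, where they equal $a,a'$. Compute $d\mu_u/d\mu_{u'}$ from \eqref{prior} in each model. All factors but the $j$th cancel, so
\begin{equation}\label{ratio}
r_j(x;a,a'):=\log\frac{p_j(z_j\mid y_j,a)}{p_j(z_j\mid y_j,a')}
=\log\frac{\hat p_j(\hat z_j\mid\hat y_j,a)}{\hat p_j(\hat z_j\mid\hat y_j,a')}
\end{equation}
for $\mu_{u'}$-almost every $x$. Both sides are continuous, and nonempty open subsets of $\X$ have positive measure. Thus \eqref{ratio} holds on all of $\X$.

\medskip\noindent\textbf{Step 2 (A Curve That Fixes Both Parent Sets).}
Fix $x\in\X$ and a node $i$. For every $j$, the $j$th block row of $L(z)$ has rank $k$, so node $j$ has a frame at $y_j$. Since $\partial_tT_j\ne0$, some pair of labels $a,a'$ in that frame satisfies
\[
\partial_tT_j(z_j\mid y_j)^\top\bigl(\lambda_j(y_j,a)-\lambda_j(y_j,a')\bigr)\ne0.
\]
This is the derivative of $\rho_j:=r_j(\cdot\,;a,a')$ with respect to $z_j$. Choose an open box $Q\ni z$ on which all $n$ of these derivatives are nonzero and for which $N:=g(Q)\subseteq\X$. Then $N$ is open in both decoder images, and $\rho=(\rho_1,\dots,\rho_n)$ is injective on $N$. Indeed, if two points of $Q$ first differ at node $j$ in a topological order of $G$, then they have the same $y_j$ and therefore different $\rho_j$.

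Let $S$ be the set of ancestors of $i$ in $G$, not including $i$. Then $\rho_S$ depends only on $z_S$. The slice of $N$ on which $z_S$ keeps its value at $x$ is a copy of an open subset of $\R^{n-|S|}$. The map $\rho$ sends it continuously and injectively into $\{q\in\R^n:q_S=\rho_S(x)\}$, an affine space of the same dimension. Since $i\notin S$, invariance of domain gives a continuous curve $x(s)$ in this slice, defined for small $|s|$, with
\begin{equation}\label{curve}
\rho(x(s))=\rho(x)+s\,e_i ,
\end{equation}
where $e_i$ is the $i$th unit vector.

By \eqref{ratio}, the preceding paragraph applies equally to $\hat G$ and $\hat z$, with the same $\rho$ and $N$. The two curves coincide for small $|s|$, because \eqref{curve} has at most one solution in $N$. So $x(0)=x$, and both $y_i$ and $\hat y_i$ are constant along $x(s)$. Since $\rho_i$ is not constant along the curve, neither is $z_i$, which therefore covers an interval.

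\medskip\noindent\textbf{Step 3 (Equality of Normal Forms).}
Take any frame $a_0,\dots,a_k$ at $y_i$. Use these labels to form the quantities of Definition~\ref{normal} in both models; we do not yet know that $\hat B$ is invertible. Let $T(s)$ and $\hat T(s)$ be the two statistics of node $i$ at $x(s)$. As the parents are fixed, \eqref{ratio} reads
\begin{equation}\label{bilinear}
T(s)^\top\Delta\lambda(a)-\Delta\psi(a)=\hat T(s)^\top\Delta\hat\lambda(a)-\Delta\hat\psi(a)\qquad(a\in\U_i).
\end{equation}
Taking $a=a_1,\dots,a_k$ gives
\begin{equation}\label{stat}
B^\top T(s)-b=\hat B^\top\hat T(s)-\hat b .
\end{equation}
Put $A=(\hat BB^{-1})^\top$, so that $T(s)-T(0)=A\bigl(\hat T(s)-\hat T(0)\bigr)$. The vectors on the left span $\R^k$ by minimality. Hence $A$ and $\hat B$ are invertible, and the vectors $\hat T(s)-\hat T(0)$ also span $\R^k$. Subtracting from \eqref{bilinear} its value at $s=0$ shows that these vectors are orthogonal to $A^\top\Delta\lambda(a)-\Delta\hat\lambda(a)$. Therefore
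\begin{equation}\label{param}
\Delta\hat\lambda(a)=A^\top\Delta\lambda(a),\qquad\text{that is,}\qquad
\hat B^{-1}\Delta\hat\lambda(a)=B^{-1}\Delta\lambda(a).
\end{equation}
Equation \eqref{stat} at $s=0$ and equation \eqref{param} are part (a). They also give part (b), with
\[
A_i=A,\qquad c_i=B^{-\top}(b-\hat b),\qquad
\gamma_i=\hat\lambda_i(\hat y_i,a_0)-A^\top\lambda_i(y_i,a_0).
\]
Once one frame is selected for each $y_i$, these depend only on $(y_i,\hat y_i)$.
\end{proof}

\subsection{The printed assumptions do not guarantee the printed conclusion}\label{counter}

Take the graph $1\to2$, the labels $\U=\R^2$, Gaussian noise, and any decoder $g$ satisfying Assumption~2. Let $h_i=1$, $T_i=(t,t^2)$, and
\[
\lambda_1=(u_1,\ -1-u_1^2),\qquad \lambda_2=(u_2+z_1,\ -1-u_2^2).
\]
Neither vector vanishes. At every $z$, the labels $(0,0),(\pm1,0),(0,\pm1)$ make $L(z)$ block diagonal, with two copies of the invertible block
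$\bigl(\begin{smallmatrix}1&-1\\-1&-1\end{smallmatrix}\bigr)$.

Now substitute $z_1=\hat z_1$ and $z_2=e^{\hat z_1}\hat z_2$. This gives an observationally equivalent model with the same graph, base densities and statistics, and with
\[
\hat g(\hat z)=g(\hat z_1,e^{\hat z_1}\hat z_2),\qquad
\hat\lambda_1=\lambda_1,\qquad
\hat\lambda_2=\operatorname{diag}(e^{\hat z_1},e^{2\hat z_1})\,\lambda_2,\qquad
\hat\psi_2=\psi_2-\hat z_1 .
\]
Both models satisfy Assumptions~1--4, in our form and as printed. But $z_2$ is a function of neither $\hat z_1$ nor $\hat z_2$ alone. So elementwise identifiability fails. Definition~\ref{equiv} fails too, even if each $D_i$ may be any constant affine map. Evaluating the two models at identical latent arguments does not help: the equal statistics then force $D_2=1$, whereas $\hat\lambda_2\ne\lambda_2$.

Every graph with an edge has a node with a parent and no children, and the same substitution works at that node in any conditionally Gaussian model. Hence no reading of the informal part of Assumption~4 can rescue the printed claim, unless it excludes all such ground truths.

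In this example $A_2$ depends on the parent. To see that the offsets can do so too, take $k=1$, $T_i=t$, standard normal $h_i$, and positive labels, so that $\lambda_i$ is a conditional mean. Let $\lambda_1=u_1$ and $\lambda_2=u_2+e^{z_1}$, and put $\hat z=(z_1,z_2+e^{z_1})$. Then $T_2=\hat T_2-e^{z_1}$ and $\hat\lambda_2=\lambda_2+e^{z_1}$.

\subsection{The conditions on labels cannot be omitted}\label{needed}

Both examples again use $k=1$, $T_i=t$ and standard normal $h_i$.

\paragraph{Labels that cannot vary separately.}
Take two nodes and no edges, with $\U=\{(a,a):a>1\}$ and means $(u_1,u_2^2)$. The values $a=2,3,4$ make $L$ invertible. Rotate $z$ by $45^\circ$, as in \cite[Prop.~1]{ivae}. The new coordinates are independent Gaussians of unit variance. Each mean is a function of $a$, and hence of that coordinate's own label. Thus the rotated model has the form \eqref{prior}, but part (b) fails.

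\paragraph{Variability at only some points.}
Take the graph $2\leftarrow1\to3$ with positive labels. Let $\chi$ be smooth, zero on $(-\infty,0]$ and positive elsewhere. Set $\lambda_1=u_1$ and $\lambda_j=e^{z_1}+\chi(z_1)u_j$ for $j=2,3$. Changing one label at a time makes $L(z)$ invertible whenever $z_1>0$. Rotate $(z_2,z_3)$ about $(e^{z_1},e^{z_1})$ through the angle $\chi(-z_1)$. This diffeomorphism preserves every $p(z\mid u)$, so it can be absorbed into the decoder. Yet $z_2$ is not a function of $(z_1,\hat z_2)$, so part (b) fails.

\subsection{Proof of Corollary 1}\label{corproof}

\begin{proof}
Suppose two points of $\X$ have the same $\hat z_1,\dots,\hat z_i$. By \eqref{ratio}, they have the same ratios $r_1,\dots,r_i$ for all labels. Given $y_j$, the ratios $r_j$ in a frame determine $T_j(z_j\mid y_j)$, and hence $z_j$ by injectivity. By induction on $j$, the two points have the same $z_1,\dots,z_i$. Thus the diffeomorphism $w=g^{-1}\circ\hat g$ is triangular.

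Each diagonal derivative $\partial w_j/\partial\hat z_j$ is therefore nowhere zero, and so has constant sign. It follows that $(w_1,\dots,w_i)$ is an injective local diffeomorphism of $\R^i$, and it is onto because $w$ is. It carries the law of $(\hat z_1,\dots,\hat z_i)$ to that of $(z_1,\dots,z_i)$, so
\[
\prod_{j\le i}\hat p_j(\hat z_j\mid\hat y_j,u_j)=\prod_{j\le i}p_j(z_j\mid y_j,u_j)\,\bigl|\partial w_j/\partial\hat z_j\bigr| .
\]
Dividing by the same identity for $i-1$ gives \eqref{cond}.

By \eqref{cond}, when the earlier coordinates are fixed, the monotone map $\hat z_i\mapsto z_i$ carries the density $\hat p_i$ to the positive density $p_i$. It is therefore onto $\R$, and it is determined by its direction and the two distribution functions. The direction is constant. If for some $a$ the two distribution functions do not depend on the parents, then neither does the map.
\end{proof}

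This proof does not use minimality. It shows that, in the setting of the corollary, the coordinate line of $\hat z_i$ fixes both parent sets while $z_i$ covers all of $\R$. That line can replace the curve of Step~2. In this setting, Theorem~\ref{main} therefore needs only minimality on $\R$, and does not need invariance of domain.

\end{document}
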